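# Shattering Generic Inputs with Recurrent Perceptron Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent perceptron of order $n$, acting on inputs of length $n+q$ with $q\ge n$, has $2n$ adjustable parameters. This paper shows that such classifiers shatter almost every set of $2n$ inputs if and only if the binomial coefficient $\binom qn$ is odd. For most $n$ and $q$, the number of generic inputs that they shatter is $2n-\Theta(\log n)$.

## 1 Introduction

A perceptron with weight vector $c\in\mathbb R^k$ labels an input $\xi\in\mathbb R^k$ by the sign of $c\cdot\xi$. Its capacity is usually measured by the number of inputs that can be labeled in all possible ways, or "shattered." For this model it hardly matters how the inputs are picked: every linearly independent set is shattered, and no set of $k+1$ inputs is (see e.g. [5]).

When the weights depend nonlinearly on a few parameters, the choice of inputs does matter. The Vapnik-Chervonenkis (VC) dimension refers to the most favorable choice. Another measure, studied by Sontag [13, 14], refers to *generic* inputs. For the classes considered here, it is the largest size of a sample, drawn from a positive density, which can with probability one be fitted whatever its labels are.

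### Recurrent Perceptrons

In a *recurrent perceptron* of order $n$, the weights $c_1,\ldots,c_k$ obey a linear recursion of order $n$. There are then $2n$ parameters, namely the initial values and the coefficients of the recursion. Write $k=n+q$. Dasgupta and Sontag [6] proved that the VC dimension of this class is of order $n\log(q/n)$ when $q\ge n^{1+\epsilon}$. Their shattered inputs are very special, being the coefficient vectors of Lagrange interpolation polynomials.

We ask how many generic inputs a recurrent perceptron shatters. The natural guess is $2n$, one for each parameter. This guess turns out to be correct precisely when $\binom qn$ is odd. In general, at least one input is lost for each binary digit which equals $1$ in $n$ and $0$ in $q$, and the total loss is at most logarithmic in $k$. We also show that, when $q>n$, linear independence guarantees the shattering of only $n$ inputs.

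### Parameter Counts and Real Solutions

The general theorem of [14] bounds the generic capacity of our class by $4n+1$, and elementary arguments place it between $n$ and $2n$. We know of no earlier work that goes further.

The question is equivalent to the following one: how many linear equations are needed to exclude all nonzero *real* Hankel matrices of rank at most $n$? Over the complex numbers, these matrices form a secant variety of the rational normal curve, of affine dimension $2n$ and degree $\binom qn$. Fewer than $2n$ equations always leave nonzero complex solutions, so one must arrange that none of them is real.

Similar questions arise in phase retrieval and in the recovery of unstructured matrices. There, odd degree is used to show that the parameter count cannot be improved, and computer search has produced examples saving one equation; see [16, 17]. Real and conjugation-invariant decompositions with respect to curves are studied in [3, 4].

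Binary digits are also familiar from the theory of nonsingular bilinear maps, as in the work of Adams, Lax, and Phillips [1], Milgram [11], and Lam [9]. Those constructions are not subject to the Hankel constraint, and our main contribution is one that respects it. We borrow from [1] the idea of alternating between Hermitian and general complex matrices. We also use a rescaling of the kind used to degenerate secant varieties in [15]. The bounds in the opposite direction are applications of known topological methods, due to Hopf [8], Astey [2], and Davis [7].

## 2 Definitions and Statements of Main Results

Let $\mathcal F$ be a class of functions $\mathbb R^k\to\{-1,1\}$. A tuple $(\xi_1,\ldots,\xi_s)$ of inputs is *shattered* by $\mathcal F$ if the vectors $(\phi(\xi_1),\ldots,\phi(\xi_s))$, $\phi\in\mathcal F$, exhaust $\{-1,1\}^s$. The *generic capacity* $\mu(\mathcal F)$ is the largest $s$ such that Lebesgue-almost every $s$-tuple is shattered.

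For $c\in\mathbb R^k$, let $\phi_c(\xi)=1$ if $c\cdot\xi>0$, and $\phi_c(\xi)=-1$ otherwise. Following [6], call $c\in\mathbb R^{n+q}$ *$n$-recursive* if there are real $a_1,\ldots,a_n$ with
$$c_{n+j}=\sum_{i=1}^n a_i\,c_{n+j-i},\qquad j=1,\ldots,q,$$
and put
$$\mathcal F_{n,q}:=\{\phi_c\mid c\in\mathbb R^{n+q}\text{ is $n$-recursive}\}.$$
When $q\le n$, the $n$-recursive sequences are dense in $\mathbb R^{n+q}$ (see Lemma 3.1), so that $\mu(\mathcal F_{n,q})=n+q$. We therefore take $q\ge n\ge1$.

Logarithms are to base $2$, and $\nu(j)$ is the exponent of $2$ in the integer $j$. Let $\beta(n,q)$ be the number of positions at which the binary expansion of $n$ has a $1$ and that of $q$ has a $0$. By Lucas' theorem, $\beta(n,q)=0$ exactly when $\binom qn$ is odd. Let also
$$\lambda(n,q):=\max\{\nu(j)\mid q-n<j\le q+n\},$$
so that $1\le\lambda(n,q)\le\log(n+q)$.

**Theorem 1** *For all $q\ge n\ge1$,*
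$$\boxed{\,2n-22\,\lambda(n,q)\;<\;\mu(\mathcal F_{n,q})\;\le\;2n-\beta(n,q)\,}$$
*Moreover, $\mu(\mathcal F_{n,q})=2n$ if and only if $\binom qn$ is odd.*

For most pairs, the two bounds determine the loss up to a constant factor.

**Corollary 2.1** Among the pairs $1\le n\le q\le Q$, the proportion for which
$$\tfrac15\log n\;\le\;2n-\mu(\mathcal F_{n,q})\;\le\;23\log n$$
tends to $1$ as $Q\to\infty$.

A few examples illustrate the theorem. For $n=1$, the generic capacity is $2$ when $q$ is odd and $1$ when $q$ is even. For $n=2^\ell-1$, it is $2n$ when $q=2n+1$, and it falls by at least $\ell$ when the inputs are made one step longer. Very long inputs do not usually cause a large loss: for fixed $n$, the integers $q$ with $\lambda(n,q)>\log(2n)+t$ have density at most $2^{-t}$. For individual pairs the two bounds may be far apart, and we do not know whether the loss is $O(\log n)$ uniformly in $q$.

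Section 3 reduces generic shattering to a problem about linear equations. Section 4 constructs the equations, and Section 5 proves Theorem 1 and its corollary. Section 6 treats linearly independent inputs. The topological argument needed for the lower bound is given in an Appendix.

## 3 An Abstract Result on Generic Shattering

Let $C\subseteq\mathbb R^k$ be a semialgebraic set which contains a nonzero vector and is closed under multiplication by real scalars. Denote its closure by $\overline C$. Let $N(C)$ be the least number of real linear forms having no common zero on $\overline C\setminus\{0\}$.

**Theorem 2** *Let $\mathcal F=\{\phi_c\mid c\in C\}$. If $s\le N(C)$, almost every $s$-tuple is shattered. If $s>N(C)$, there is a nonempty open set of $s$-tuples which are not shattered. In particular, $\mu(\mathcal F)=N(C)$.*

*Proof.* Write $N=N(C)$. Suppose first that $s\le N$, and fix signs $\sigma_1,\ldots,\sigma_s$. Let $O$ be the set of tuples for which some $c\in C$ satisfies $\sigma_i\,c\cdot\xi_i>0$ for all $i$. Since the inequalities are strict, it makes no difference if we allow $c\in\overline C$.

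Given any tuple, the $s-1$ forms $c\mapsto c\cdot(\sigma_i\xi_i-\sigma_1\xi_1)$, $i\ge2$, have a common zero $c\in\overline C\setminus\{0\}$. After changing the sign of $c$ if necessary, the common value of the numbers $\sigma_i\,c\cdot\xi_i$ is nonnegative. The tuple with entries $\xi_i+\delta\sigma_ic$ then belongs to $O$ for every $\delta>0$. Thus $O$ is dense. It is also semialgebraic, so its complement has measure zero. Intersecting over all choices of signs gives the first assertion.

Suppose now that $s>N$. Pick $\xi_1,\ldots,\xi_N$ defining forms with no common zero on $\overline C\setminus\{0\}$, and set $\xi_{N+1}=-(\xi_1+\cdots+\xi_N)$. Pick the remaining inputs arbitrarily. Then $\min_i c\cdot\xi_i<0$ for every unit vector $c\in\overline C$. By compactness this persists for all nearby tuples, and none of these admits the labeling $(1,\ldots,1)$. ∎

To apply this, we need the closure of the set of $n$-recursive sequences. A *relation of order $t$* for a sequence $c\in\mathbb C^k$ is a nonzero vector $r=(r_0,\ldots,r_t)\in\mathbb C^{t+1}$ such that
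$$\sum_{i=0}^t r_i\,c_{j+i}=0,\qquad j=1,\ldots,k-t. \tag{1}$$
The end coefficients $r_0,r_t$ are allowed to vanish. A real sequence that has a relation has a real one, as is seen by taking real and imaginary parts.

**Lemma 3.1** A real sequence is a limit of $n$-recursive sequences if and only if it has a relation of order $n$.

*Proof.* Being $n$-recursive means having a real relation with $r_n\neq0$. Having some relation of order $n$ is a closed condition, because $r$ may be normalized. Conversely, for each $r\ne0$ the equations (1) in $c$ are independent, so their solution space varies continuously with $r$. One may therefore perturb $r$ to make $r_n\ne0$, while moving a given solution only slightly. ∎

## 4 A Doubling Construction

For $c\in\mathbb C^k$, define the reflected sequence $c^*$ by $c^*_j=\overline{c_{k+1-j}}$. Call $c$ *Hermitian* if $c=c^*$. The Hermitian sequences form a real vector space $\mathbb H_k$ of dimension $k$. We work with them in this section, and return to real sequences in the next.

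If $r$ is a relation for $c$, its reflection $r^*=(\overline{r_t},\ldots,\overline{r_0})$ is a relation for $c^*$. For Hermitian $c$, we may thus replace $r$ by a Hermitian relation, namely $r+r^*$ or $\sqrt{-1}\,(r-r^*)$, whichever is nonzero. This preserves the property $r_0=r_t=0$.

Say that $c$ is *left $t$-short* if it has a relation of order $t$ with $r_0=0$, and *right $t$-short* if it has one with $r_t=0$. Say that it is *$t$-short* if at least one of these holds. All these conditions are closed, and for Hermitian sequences they are equivalent.

An *$(n,q)$-test* consists of a real-linear map $L:\mathbb H_{n+q}\to W$ and a nonzero vector $w\in W$, such that for each $c\in\mathbb H_{n+q}$:

**(T1)** If $c$ has a relation of order $n$ and $Lc=0$, then $c=0$.

**(T2)** If $c$ is $n$-short and $Lc\in\mathbb Rw$, then $c=0$.

The *size* of the test is $\dim_{\mathbb R}W$. Only (T1) is needed for Theorem 1. The purpose of (T2) is to let the induction pass a digit which is $0$ in $n$ and $1$ in $q$ without spending an extra equation.

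**Theorem 3** *For all $q\ge n\ge1$, there is an $(n,q)$-test of size $2n-\beta(n,q)$.*

The proof appends one binary digit to $n$ and $q$ at a time. A test for Hermitian sequences is first extended to arbitrary complex sequences. It is then applied to the right half of a rescaled Hermitian sequence of about twice the length. We begin with four lemmas.

**Lemma 4.1** Let $k\ge2t\ge2$, and let $c\in\mathbb C^k$ be both left and right $t$-short. Then $c$ has either a relation of order $t-1$, or a relation of order $t$ with both end coefficients zero.

*Proof.* Take relations $r,r'$ of order $t$ with $r_t=0$ and $r'_0=0$. We may assume $r'_t\ne0$. Put $f_j=\sum_{i<t}r_ic_{j+i}$ for $1\le j\le k-t+1$. All of these numbers vanish, except possibly the last. With $j_0=k-2t+1\ge1$, we have
$$r'_t\,f_{k-t+1}=\sum_{l=0}^t r'_l\,f_{j_0+l}=\sum_{i<t}r_i\sum_{l=0}^t r'_l\,c_{j_0+i+l}=0 .$$
Hence $(r_0,\ldots,r_{t-1})$ is a relation of order $t-1$. ∎

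The next lemma is the source of the savings. Its proof uses positivity, and so has no counterpart for complex-linear equations.

**Lemma 4.2** If $y\in\mathbb C^K$ has a relation of order $t$, and the first $t$ entries of $y-y^*$ vanish, then $y$ is Hermitian.

*Proof.* Let $u=y-y^*$. Since $u^*=-u$, the last $t$ entries of $u$ vanish too. Extend all sequences by zero to $\mathbb Z$. Given the relation $r$, consider the operator $P$ on $\ell^2(\mathbb Z)$ and its adjoint,
$$(Pf)_j=\sum_i r_if_{j+i},\qquad (P^\dagger f)_j=\sum_i\overline{r_i}\,f_{j-i}.$$
These operators commute. The sequence $Py$ vanishes on $[1,K-t]$, and $P^\dagger y^*$ vanishes on $[t+1,K]$. Therefore
$$P^\dagger Pu=P^\dagger(Py)-P(P^\dagger y^*)$$
vanishes on $[t+1,K-t]$, which contains the support of $u$. It follows that $\|Pu\|^2=\langle P^\dagger Pu,u\rangle=0$. On finitely supported sequences, $P$ is multiplication by a nonzero Laurent polynomial, so $u=0$. ∎

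Suppose now that $(L',w')$ is an $(m,p)$-test with values in $W'$, where $p\ge m\ge1$. Put $K=m+p$, and define the real-linear map
$$M:\mathbb C^K\to\mathbb C^m\times W',\qquad My=\big((y-y^*)_1,\ldots,(y-y^*)_m;\;L'(y+y^*)\big).$$
Let $w_1=(0,\ldots,0;w')$ and $w_2=(0,\ldots,0,\delta;w')$, where $\delta>0$. These two vectors are linearly independent.

**Lemma 4.3** If $\delta$ is small enough, each of the following conditions implies $y=0$:

(a) $y$ has a relation of order $m$, and $My=0$.

(b) $y$ is $m$-short, and $My\in\mathbb Rw_1\cup\mathbb Rw_2$.

(c) $y$ is both left and right $m$-short, and $My\in\mathbb Rw_1+\mathbb Rw_2$.

*Proof.* In case (a), Lemma 4.2 shows that $y$ is Hermitian, and (T1) applies. The same argument, with (T2), proves (b) for the line $\mathbb Rw_1$. The image under $M$ of the $m$-short unit vectors is thus a compact set disjoint from $\mathbb Rw_1$. It is then disjoint from $\mathbb Rw_2$ for small $\delta$, which completes (b).

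In case (c), the first $m-1$ entries of $y-y^*$ vanish, and $L'(y+y^*)\in\mathbb Rw'$. By (T2), it suffices to show that $y$ is Hermitian. If $y$ has a relation of order $m-1$, this follows from Lemma 4.2. Otherwise Lemma 4.1 gives a relation of order $m$ with both ends zero. Then $m\ge2$, and $(y_2,\ldots,y_{K-1})$ has a relation of order $m-2$. This shorter sequence is Hermitian by Lemma 4.2. As $(y-y^*)_1=0$, so is $y$. ∎

Next let
$$n=2m+\varepsilon,\qquad q=2p+\eta,\qquad d=\varepsilon+\eta,$$
where $\varepsilon,\eta\in\{0,1\}$ and $q\ge n$. Each $x\in\mathbb H_{n+q}$ is uniquely a concatenation
$$x=(y^*,z,y),\qquad y\in\mathbb C^K,\quad z\in\mathbb H_d .$$
(When $d=0$, the block $z$ is empty and is regarded as zero.) Number the positions of $x$ symmetrically about $0$, by integers or half-integers, so that $y_j$ is at position $(d-1)/2+j$.

For $R>1$, let $D_R$ multiply the entry at position $\pi$ by $R^{|\pi|}$, and multiply the entries of $z$ by a further factor $R^{1/2}$. This is a linear automorphism of $\mathbb H_{n+q}$.

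**Lemma 4.4** Suppose that $x^R\to x=(y^*,z,y)$ in $\mathbb H_{n+q}$ along a sequence of values $R\to\infty$, and that each $c^R=D_Rx^R$ has a relation of order $n$. Then:

(a) $y$ has a relation of order $m$. If $\varepsilon=0$ and $z\ne0$, then $y$ is left $m$-short.

If in addition each $c^R$ is $n$-short, then:

(b) If $\varepsilon=0$, then $y$ is $m$-short. If also $\eta=1$, it is right $m$-short.

(c) If $\varepsilon=1$ and $z\ne0$, then $y$ is $m$-short.

*Proof.* We first make a computation that covers all cases. Suppose that each $c^R$ has a Hermitian relation $r^R$ of order $t$, where $t$ is $n$ or $n-1$. Index its entries by $\tau=-t/2,\ldots,t/2$. The equations (1) become
$$\sum_\tau r^R_\tau\,c^R_{\rho+\tau}=0, \tag{2}$$
one for each $\rho$ such that all the $\rho+\tau$ are positions.

Put $u^R_\tau=R^{|\tau|}r^R_\tau$, and rescale $r^R$ by a positive number so that $\|u^R\|=1$. Along a subsequence, $u^R$ tends to a Hermitian unit vector $u$. Let $h=\lfloor t/2\rfloor$, and let $\tau_0\in\{0,\frac12\}$ be the least nonnegative index. Since $u$ is Hermitian, its right half
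$$v=(v_0,\ldots,v_h):=(u_{\tau_0},\ldots,u_{\tau_0+h})$$
is nonzero.

For $1\le j\le K-h$, take $\rho=(d-1)/2+j-\tau_0$ in (2). We have $\rho\ge\frac12$, unless $j=1$, $d=0$, and $t$ is odd. Leave that case aside, and divide (2) by $R^\rho$. A term with $\tau\ge0$ becomes $u^R_\tau x^R_{\rho+\tau}$. A term with $\tau<0$ becomes the same expression multiplied by at most
$$R^{|\rho+\tau|-\rho-|\tau|+1/2}=R^{1/2-2\min\{\rho,|\tau|\}}\le R^{-1/2}.$$
In the limit we obtain
$$\sum_{i=0}^h v_i\,y_{j+i}=0,\qquad 1\le j\le K-h, \tag{3}$$
with the possible exception of $j=1$ when $d=0$ and $t$ is odd.

If $t$ is even and $d\ge1$, take also $\rho=(d-1)/2$, the position of the last entry $z_d$ of $z$, and divide (2) by $R^{\rho+1/2}$. The term $\tau=0$ tends to $v_0z_d$, and all other terms are $O(R^{-1/2})$. Since $z$ is Hermitian and has at most two entries, we conclude:
$$\text{if $t$ is even and $z\ne0$, then } v_0=0. \tag{4}$$

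For (a), use $t=n$. Then $h=m$, and the exception in (3) does not occur, because $d=0$ forces $n$ to be even. So (3) and (4) give both assertions.

Assume now that each $c^R$ is $n$-short. By Lemma 4.1, one of two alternatives holds along a subsequence. In the first, there are Hermitian relations of order $n$ with both ends zero. Then $v_m=0$, so $y$ is right $m$-short, and (b) and (c) hold.

In the second alternative we may use $t=n-1$. If $\varepsilon=1$, then $t=2m$, and (3) and (4) give (c). If $\varepsilon=0$, then $h=m-1$. The equations (3) for $2\le j\le p+1$ say that $(0,v)$ is a relation of order $m$ for $y$. If moreover $\eta=1$, the equation for $j=1$ holds as well, so $(v,0)$ is also such a relation. This proves (b). ∎

*Proof of Theorem 3.* We use induction on $n$. Let $n=1$. A Hermitian relation has $|r_0|=|r_1|\neq0$, so all entries of a sequence satisfying it have the same modulus. If $q$ is even, let $Lc\in\mathbb R$ be the central entry. If $q$ is odd, let $Lc\in\mathbb C$ be the first entry. In both cases (T1) holds, and the size is $2-\beta(1,q)$. A $1$-short Hermitian sequence is zero, so (T2) holds for any $w\ne0$.

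For $n\ge2$, write $n=2m+\varepsilon$ and $q=2p+\eta$. Start from an $(m,p)$-test of size $2m-\beta(m,p)$, and form $M,w_1,w_2$ as in Lemma 4.3. For $x=(y^*,z,y)$, define $L_0x$ and $w$ by the following table, where $z^0$ is any fixed nonzero element of $\mathbb H_d$.

| Case | $L_0x$ | $w$ |
|---|---|---|
| $\varepsilon=0,\ \eta=0$ | $My$ | $w_1$ |
| $\varepsilon=0,\ \eta=1$ (so $z\in\mathbb R$) | $My-zw_2$ | $w_1$ |
| $\varepsilon=1$ | $(z,\,My)$ | $(z^0,\,w_1)$ |

Since $\beta(n,q)=\beta(m,p)+\varepsilon(1-\eta)$, the target of $L_0$ has dimension
$$4m-\beta(m,p)+\varepsilon(1+\eta)=2n-\beta(n,q).$$
We claim that $(L_0D_R^{-1},w)$ is an $(n,q)$-test for all large $R$.

If not, one of (T1), (T2) fails along a sequence $R\to\infty$. Write the counterexamples as $c^R=D_Rx^R$ with $\|x^R\|=1$, and pass to a limit $x=(y^*,z,y)\ne0$. Then $L_0x=\theta w$ for some real $\theta$. Each $c^R$ has a relation of order $n$, and if $\theta\ne0$, each $c^R$ is $n$-short.

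*Suppose that $\theta=0$.* If $z=0$, then $My=0$, and Lemmas 4.4(a) and 4.3(a) give $x=0$. So $z\ne0$, which is possible only in the second row of the table. There $My=zw_2\ne0$, while $y$ is $m$-short by Lemma 4.4(a). This contradicts Lemma 4.3(b).

*Suppose that $\theta\ne0$.* In the first and third rows, $My=\theta w_1\ne0$. In the first row, $y$ is $m$-short by Lemma 4.4(b). In the third, $z=\theta z^0\ne0$, so $y$ is $m$-short by Lemma 4.4(c). Both contradict Lemma 4.3(b).

In the second row, $My=\theta w_1+zw_2\ne0$, and $y$ is right $m$-short by Lemma 4.4(b). If $z=0$, this contradicts Lemma 4.3(b). If $z\ne0$, then $y$ is also left $m$-short by Lemma 4.4(a), which contradicts Lemma 4.3(c). ∎

## 5 Proof of Main Result

By Theorem 2 and Lemma 3.1, $\mu(\mathcal F_{n,q})$ is the least number of linear forms on $\mathbb R^{n+q}$ whose common kernel contains no nonzero sequence with a relation of order $n$.

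**Lemma 5.1** $\mu(\mathcal F_{n,q})\le2n-\beta(n,q)$.

*Proof.* Let $k=n+q$. Identify $c\in\mathbb C^k$ with the linear functional $\ell_c$ on binary forms of degree $k-1$ given by $\ell_c(X^{j-1}Y^{k-j})=c_j$. Then $c$ has a relation of order $n$ exactly when $\ell_c$ vanishes on all multiples of some nonzero form of degree $n$. This property is invariant under invertible complex linear substitutions in $X,Y$. In particular, $c$ has it if and only if the sequence
$$\tilde c_j=\ell_c\big((X+\sqrt{-1}\,Y)^{j-1}(X-\sqrt{-1}\,Y)^{k-j}\big),\qquad j=1,\ldots,k,$$
has it. The map $c\mapsto\tilde c$ is injective, and it takes real sequences to Hermitian ones. Composing it with the map $L$ of Theorem 3 gives the required forms. ∎

A bilinear map $B$ is *nonsingular* if $B(r,c)\ne0$ whenever $r\ne0$ and $c\ne0$. We use the following classical result.

**Fact 5.2** ([8]) If there is a nonsingular bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^q$, then $\binom qj$ is even for all $j$ with $q-b<j<a$. □

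**Lemma 5.3** Let $g=2n-\mu(\mathcal F_{n,q})$. Then $g<22\,\lambda(n,q)$. If $\binom qn$ is odd, then $g=0$.

*Proof.* By Lemma 5.1, $g\ge0$, and we may assume $g\ge1$. There is a subspace $U\subseteq\mathbb R^{n+q}$, of dimension $q-n+g$, in which no nonzero sequence has a relation of order $n$. This says that
$$\mathbb R^{n+1}\times U\to\mathbb R^q,\qquad (r,c)\mapsto\Big(\sum_{i=0}^n r_ic_{j+i}\Big)_{j=1}^q \tag{5}$$
is nonsingular. Fact 5.2, with $j=n$, shows that $\binom qn$ is even. Also $\dim U\le q$, so $g\le n$.

Suppose that $g\ge22\lambda$, where $\lambda=\lambda(n,q)$. Then $n\ge22\lambda\ge22$, and hence $l:=\lambda-1\ge1$. Let $T$ be the least power of $2$ exceeding $2l$, so that $T\le4l$. Let $a\ge0$ be the largest multiple of $T$ with $2(a+2l+1)\le n$. Define $b$ so that $a+b$ is the least multiple of $T$ with $2(a+b)\ge q$. These choices give
$$n-1-2T-4l\le 2a<n,\qquad q\le2(a+b)\le q-1+2T .$$
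It follows that $2b>q-n\ge0$, that $2(a+b)\le q+n$, and that
$$2(b+l+1)\le q-n+4T+6l+2\le q-n+22l+2\le\dim U .$$

For $b<j\le a+b$, the integer $2j$ lies in $(q-n,q+n]$, so $\nu(j)\le l$. In Legendre's formula
$$e:=\nu\binom{a+b}{a}=\sum_{i\ge1}\Big(\Big\lfloor\frac{a+b}{2^i}\Big\rfloor-\Big\lfloor\frac b{2^i}\Big\rfloor-\Big\lfloor\frac a{2^i}\Big\rfloor\Big),$$
each term is $0$ or $1$, and the terms with $i>l$ therefore vanish. Thus $e\le l$ and $2e<T$.

Restricting the two factors in (5), and enlarging the target, we obtain a nonsingular bilinear map
$$\mathbb R^{2(a+2e+1)}\times\mathbb R^{2(b+e+1)}\to\mathbb R^{2(a+b)}.$$
By Lemma A.2 in the Appendix, there is no such map. ∎

Theorem 1 follows from Lemmas 5.1 and 5.3, together with Lucas' theorem.

*Proof of Corollary 2.1.* Let $\ell=\lfloor\log Q\rfloor+1$. For $(n,q)$ uniformly distributed on $\{0,\ldots,2^\ell-1\}^2$, the number $\beta(n,q)$ is binomial with parameters $\ell$ and $1/4$. So $\beta(n,q)\ge\ell/5$ with probability tending to $1$. The pairs with $1\le n\le q\le Q$ make up at least one eighth of this square, so the same holds among them. This gives the left inequality.

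All but a vanishing proportion of these pairs have $n\ge Q/\log Q$. For such pairs and large $Q$, we have $22\lambda(n,q)\le22\log(2Q)\le23\log n$. ∎

**Remark 5.4** Take $q=n+1=h$. A sequence of length $2h-1$ has a relation of order $n$ exactly when its $h\times h$ Hankel matrix is singular, and $\beta(h-1,h)=\nu(h)$. Lemma 5.1 therefore provides a $(\nu(h)+1)$-dimensional space of real $h\times h$ Hankel matrices whose nonzero members are all invertible. By [1], any space of real symmetric matrices with this property has dimension at most $2\nu(h)+1$. In this case, then, the loss is known to within a factor of two for every $n$:
$$\nu(n+1)\;\le\;2n-\mu(\mathcal F_{n,n+1})\;\le\;2\,\nu(n+1).\qquad\square$$

## 6 Linearly Independent Inputs

For ordinary perceptrons, the only exceptional tuples are the linearly dependent ones. For recurrent perceptrons there are others, and they can be much smaller than the generic capacity.

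**Theorem 4** *Let $q>n$. Every $n$ linearly independent inputs are shattered by $\mathcal F_{n,q}$, but some $n+1$ linearly independent inputs are not.*

*Proof.* Let $k=n+q$. If $\xi_1,\ldots,\xi_n$ are independent, the map $c\mapsto(c\cdot\xi_i)_i$ takes $\mathbb R^k$ onto $\mathbb R^n$. The geometric sequences $(1,\alpha,\ldots,\alpha^{k-1})$, $\alpha\in\mathbb R$, span $\mathbb R^k$, so the images of some $n$ of them span $\mathbb R^n$. Every linear combination of these $n$ sequences is $n$-recursive. This proves the first assertion.

For the second, consider the symmetric matrix $H=(c_{i+j+1})_{0\le i,j\le n}$. It is singular whenever $c$ is $n$-recursive. Let $H_{\rm e}$ and $H_{\rm o}$ be its principal submatrices on the even and on the odd indices. Both depend only on
$$\hat c=(c_1,c_3,\ldots,c_{2n+1})\in\mathbb R^{n+1}.$$
Let $\Omega$ be the open convex cone of those $\hat c$ for which $H_{\rm e}$ is positive definite and $H_{\rm o}$ is negative definite. It is nonempty: for $c_{2l+1}=(-1)^l/(l+1)$, the matrices $H_{\rm e}$ and $-H_{\rm o}$ are Gram matrices of the functions $(-t)^i$ on $[0,1]$, with weights $1$ and $t$ respectively.

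If $\hat c\in\Omega$, the positive and negative indices of inertia of $H$ add up to at least $n+1$. Then $H$ is invertible, and $c$ is not $n$-recursive. Now choose a basis of $\mathbb R^{n+1}$ inside $\Omega$. Its dual basis defines $n+1$ independent inputs, supported on the positions $1,3,\ldots,2n+1$. Any $c$ that labels all of them by $+1$ has $\hat c\in\Omega$, so this labeling is not achieved in $\mathcal F_{n,q}$. ∎

## A Appendix: An Obstruction to Nonsingular Bilinear Maps

The lemma below is a form of the obstruction of Astey [2] and Davis [7], and no novelty is claimed for it. We derive the version that we need from standard properties of the Brown-Peterson cohomology theory $BP$ at the prime $2$.

**Fact A.1** ([10]; [12, Chapter 4 and Appendix A2]) The theory $BP$ is complex oriented, with coefficient ring $BP^*=\mathbb Z_{(2)}[v_1,v_2,\ldots]$, where $v_i$ has degree $-2(2^i-1)$. The Euler class of a tensor product of complex line bundles is given by a formal group law $F$. With Araki's generators, its $2$-series is
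$$[2](t)=2t+_Fv_1t^2+_Fv_2t^4+_F\cdots.$$
Let $x,y$ be the Euler classes of the complexified tautological line bundles $E_1,E_2$ over $\mathbb{RP}^\infty\times\mathbb{RP}^\infty$. Then
$$BP^*(\mathbb{RP}^\infty\times\mathbb{RP}^\infty)=BP^*[[x,y]]/\big([2](x),[2](y)\big),$$
which is concentrated in even degrees. □

**Lemma A.2** Let $T$ be a power of $2$, let $a,b\ge0$ be multiples of $T$, and let $e=\nu\binom{a+b}a$. Put $A=a+2e+1$ and $B=b+e+1$. If $2e<T$, there is no nonsingular bilinear map $\mathbb R^{2A}\times\mathbb R^{2B}\to\mathbb R^{2(a+b)}$.

*Proof.* Such a map gives a nowhere vanishing section of the sum of $a+b$ copies of $E_1\otimes E_2\cong E_1\otimes E_2^{-1}$ over $\mathbb{RP}^{2A-1}\times\mathbb{RP}^{2B-1}$. So the Euler class $(x-_Fy)^{a+b}$ vanishes there. Note that $x-_Fy$ is a unit multiple of $x-y$.

Up to homotopy, this product is obtained from $\mathbb{RP}^\infty\times\mathbb{RP}^\infty$ by taking the sphere bundle of $A$ copies of $E_1$, and then that of $B$ copies of $E_2$. By the Gysin sequence and Fact A.1, the first pullback is onto in even degrees, with kernel generated by $x^A$. The second has kernel generated by $y^B$. Hence
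$$(x-y)^{a+b}\in\big([2](x),\,[2](y),\,x^A,\,y^B\big). \tag{6}$$

Substitute $v_1=v$, $v_2=1$, and $v_i=0$ for $i>2$. By the grading, $[2](t)$ becomes $tG(t)$, where
$$G(t)=2+vt+\kappa v^2t^2+(1+\kappa'v^3)t^3+\cdots,\qquad\kappa,\kappa'\in\mathbb Z_{(2)}.$$
With $\mathbb Z_2$ denoting the $2$-adic integers, let
$$S=\mathbb Z_2[[v,x,y]]\Big/\Big(G(x),\ \frac{G(x)-G(y)}{x-y}\Big).$$
(This is the familiar ring of Drinfeld level structures.) Modulo the square of the ideal $(2,v,x,y)$, the two defining relations are $2$ and $v$. Thus $S$ is a regular local ring of dimension two, with maximal ideal $\mathfrak m=(x,y)$, and $2,v\in\mathfrak m^2$. The second relation gives $v\equiv-(x^2+xy+y^2)$ modulo $\mathfrak m^3$. The first then gives
$$2\equiv x^2y+xy^2\pmod{\mathfrak m^4}. \tag{7}$$

Both $2$-series vanish in $S$, so (6) places $(x-y)^{a+b}$ in the ideal $J=(x^A,y^B)$ of $S$. This ideal contains $\mathfrak m^{A+B-1}=\mathfrak m^{a+b+3e+1}$. We now examine the terms
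$$\pm\binom{a+b}{a+i}x^{a+i}y^{b-i},\qquad -a\le i\le b,$$
of the binomial expansion. Those with $i>2e$ or $i<-e$ belong to $J$.

For $0<i\le\min\{2e,b\}$, we have
$$\binom{a+b}{a+i}\Big/\binom{a+b}{a}=\frac{b}{a+i}\,\prod_{j=1}^{i-1}\frac{b-j}{a+j}.$$
Since $T$ divides $a$ and $b$, and $i<T$, this ratio has $2$-adic valuation $\nu(b)-\nu(i)>0$. The case $-e\le i<0$ is symmetric. These terms thus have coefficients divisible by $2^{e+1}$. By (7) they lie in $\mathfrak m^{a+b+3e+3}\subseteq J$.

There remains the term $i=0$, whose coefficient is an odd multiple of $2^e$. By (7), it is congruent modulo $J$ to
$$x^ay^b(x^2y+xy^2)^e\equiv x^{a+2e}y^{b+e}=x^{A-1}y^{B-1}.$$
So $x^{A-1}y^{B-1}=f_1x^A+f_2y^B$ for some $f_1,f_2\in S$. As $x$ and $y$ are nonassociate primes of $S$, the element $f_1$ is divisible by $y^{B-1}$, and $f_2$ by $x^{A-1}$. Cancelling gives $1\in(x,y)$, a contradiction. ∎
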